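\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{url}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\cL{\mathcal{L}}
\def\sfx{\mathsf{x}}
\def\Bin{\mathrm{Bin}}
\def\RM{\mathrm{RM}}
\def\eps{\varepsilon}

\begin{document}
\title{Worst-Case Trace Reconstruction of Binary Linear Codes: A Sharp Threshold at Rate $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many traces are needed to reconstruct every codeword of the best binary linear code of length $n$ and rate $R$, for any fixed deletion probability $q\in(0,1)$ and maximal error probability $\delta\in(0,1/2)$. For $R<1/2$, a constant number of traces is enough. For $1/2<R<1$, the number jumps to $\Theta(n)$, although nonlinear codes are known to need only a constant. For rational $q$, both orders are attained with polynomial-time construction and decoding. Above the threshold we also find the leading constant, provided that $R\le 2/3$ or that $\delta$ is small enough in terms of $R$: the optimal number of traces is asymptotic to $\frac{q}{1-q}(2R-1)\,Q^{-1}(\delta)^2\,n$, where $Q$ is the Gaussian tail function. Our converse further shows that Reed-Muller codes of every order $r\ge2$ need $\Omega(n)$ traces.
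\end{abstract}

\section{Introduction}
A trace of $x\in\{0,1\}^n$ is what remains after each bit of $x$ is deleted independently with probability $q$. Batu et al.\ \cite{BKKM} asked how many independent traces determine $x$. When $x$ is arbitrary, a series of subexponential bounds \cite{HMPW,DOS,NP,Chase} was recently followed by the quasipolynomial bound of Burudgunte et al.\ \cite{BVW}; see also \cite{OAIup}. In the other direction, a recent preprint \cite{OAIlow} shows that $n^{\Omega(\log\log n)}$ traces are necessary.

Far fewer traces suffice when $x$ is known to lie in a well-chosen code \cite{CGMR}. Brakensiek et al.\ \cite{BLS} constructed nonlinear codes of every rate $R<1$ in which each codeword can be recovered from $O(1)$ traces. Rathore and Kashyap \cite{RK} asked for the same guarantee, for every codeword, in a classical \emph{linear} code. By counting runs, they recovered the codewords of the first-order Reed-Muller code, whose dimension is $1+\log_2n$, from $\widetilde O(n^2)$ traces at $q=1/2$. This raises the question of what linear codes can achieve in general, and in particular at positive rate.

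Let $\tau_\delta(n,k)$ be the least $t$ for which some binary linear $[n,k]$ code allows every codeword to be recovered from $t$ traces with probability at least $1-\delta$. Fix $q\in(0,1)$ and $\delta\in(0,\frac12)$, and let $k/n\to R$. We prove that
\begin{equation}\label{eq:threshold}
\tau_\delta(n,k)=\begin{cases}O(1)&\text{if }R<1/2,\\ \Theta(n)&\text{if }1/2<R<1.\end{cases}
\end{equation}
Moreover, if $\frac12\le R\le\frac23$, or if $\frac23<R<1$ and $\delta$ is small enough in terms of $R$, then
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{\tau_\delta(n,k)}{n}=\frac{q}{1-q}\,(2R-1)\,Q^{-1}(\delta)^2,
\end{equation}
where $Q$ is the standard Gaussian tail function. To our knowledge, no polynomial upper bound was previously known for linear codes of rate above $1/2$. These results concern the maximal error probability, as in \cite{BLS,RK}. The lower bound does not apply to the error probability averaged over codewords.

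The closest earlier work is on adversarial deletions. Abdel-Ghaffar et al.\ \cite{AFC} proved that a linear code of rate above $1/2$ cannot correct one deletion, and a list-decoding version appears in \cite{VHT}. Cheng et al.\ \cite{CGHL} proved that linear codes of rate $1/2-\eps$ can correct a small constant fraction of deletions. This gives the first line of \eqref{eq:threshold} when $q$ is small in terms of $1/2-R$. Efficient constructions for that model appear in \cite{CGHL,CST,CJLWZ}.

Our converse combines the dimension count behind \cite{AFC} with the hard pair of \cite{BKKM}: a linear code contains two codewords that are shifts of each other, with about $2k-n$ zeros around them. Most of the work lies in showing that this is essentially the only obstruction. The difficulty is that a linear code can contain no fixed marker other than a run of zeros. Zero buffers are a standard device \cite{SZ,CGHL,CST}, but here the data between the buffers may contain longer zero runs, or may vanish altogether. We therefore cut the traces by a rule that depends on the data. We read the data with a refinement of the run statistic of \cite{RK} that ignores leading zeros.

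Theorem~\ref{thm:converse} in Section~\ref{sec:converse} is the lower bound. Theorems~\ref{thm:explicit} and~\ref{thm:sharp} in Section~\ref{sec:above} match it, first in order and then in the constant. Theorem~\ref{thm:below} in Section~\ref{sec:below} treats rates below $1/2$. Section~\ref{sec:RM} gives lower bounds for Reed-Muller codes and for codes of very small redundancy.

\section{Notation and Preliminaries}
Throughout, $q\in(0,1)$ and $\delta\in(0,\frac12)$ are fixed and known to the decoder. We set $p=1-q$ and $\kappa=Q^{-1}(\delta)>0$. Implied constants, and the meaning of ``large'', may depend on the fixed parameters. Statements about running time assume that $q$ is rational. All other statements hold for every $q$.

Juxtaposition denotes concatenation, and $w_H$ is the Hamming weight. The \emph{core} of a nonzero sequence is what is left after its leading and trailing zeros are removed. A trace of $x$ is denoted by $T_x$, and $\P_x$ is the law of independent traces of $x$. For a code $C$, let $\tau_\delta(C)$ be the least $t$ for which some decoder, given $t$ traces of any $x\in C$, returns $x$ with probability at least $1-\delta$. Passing to a subcode cannot increase $\tau_\delta$.

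\subsection{Buffered Codes}
For large $L$, put $B=\lceil L^{0.9}\rceil$. Let $\omega$ be a primitive element of the field of size $2^{\lceil\log_2(L+1)\rceil}$, and let
$$U=\Bigl\{u\in\F_2^L:\ \sum_{i=1}^L u_i\omega^{ij}=0\ \text{ for }1\le j<B\Bigr\}.$$
This is a shortened BCH code, so its nonzero words have weight at least $B$. The linear code $V(n,L)$ consists of all concatenations of $N=\lfloor n/(L+B)\rfloor$ \emph{blocks} $u\,0^B$ with $u\in U$, padded with zeros to length $n$. The first $L$ positions of a block form its \emph{payload}. We have
\begin{equation}\label{eq:dim}
\dim V(n,L)\ge\bigl(1-O(L^{-0.1}\log L)\bigr)n-2L.
\end{equation}

\subsection{Tail Bounds}
Hoeffding's inequality says that a sum of $h$ independent $[0,1]$-valued variables exceeds its mean by $\lambda$ or more with probability at most $e^{-2\lambda^2/h}$. The same bound holds for the lower tail. We also use the Chernoff bound $\Pr(X\ge\lambda)\le2^{-\lambda}$, valid for a sum $X$ of independent indicators when $\lambda\ge6\,\E X$.

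\section{A Lower Bound for Every Linear Code}\label{sec:converse}
\begin{theorem}\label{thm:converse}
As $2k-n\to\infty$,
$$\tau_\delta(n,k)\ge(1-o(1))\,\frac qp\,\kappa^2\,(2k-n).$$
\end{theorem}

We need the sharp constant for a shift between two runs of zeros.

\begin{lemma}\label{lem:shift}
If a code $C$ contains $x=0^{a+1}w\,0^a$ and $y=0^aw\,0^{a+1}$ for some nonzero $w$, then $\tau_\delta(C)\ge(1-o(1))\,2a\kappa^2q/p$ as $a\to\infty$, uniformly in $w$.
\end{lemma}
\begin{proof}
Fix $0<\theta<2\kappa^2q/p$, and put $t=\lceil\theta a\rceil$ and $v=\theta p/q$. Let $N_1,N_2$ count the survivors in the two displayed strings of zeros. Under both hypotheses, a trace is $0^{N_1}T_w0^{N_2}$ with $T_w$ independent of $(N_1,N_2)$. A decoder therefore yields a test between the two laws of $(N_1,N_2)$.

The likelihood ratio of $x$ to $y$ for one sample is
$$\frac{a+1-N_2}{a+1-N_1}=\frac{1+W_2}{1+W_1},\qquad W_i=\frac{a+1-N_i}{q(a+1)}-1.$$
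Under $\P_x$, we have $\E W_1=0$ and $\E W_2=p/(q(a+1))$. Both variances are $p/(qa)+O(a^{-2})$, and $\E W_i^4=O(a^{-2})$. With probability $1-o(1)$, all samples have $|W_i|\le\frac12$. The total log-likelihood ratio is then the sum, over the $t$ samples, of
$$(W_2-W_1)-\tfrac12(W_2^2-W_1^2)+O(|W_1|^3+|W_2|^3).$$
The sum of the second terms has mean and variance $O(1/a)$, and the sum of the third terms has expected absolute value $O(a^{-1/2})$. By the central limit theorem for binomials, the sum of the first terms converges to a Gaussian with mean $v$ and variance $2v$.

The situation under $\P_y$ is symmetric. Hence the least possible sum of the two error probabilities tends to $2Q(\sqrt{v/2})>2\delta$, and $t$ traces are not enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $a=\lfloor(2k-n)/2\rfloor-1$. Requiring both $0^{a+1}w\,0^a$ and $0^aw\,0^{a+1}$ to be codewords imposes $2(n-k)$ homogeneous linear equations on $w$. Since $w$ has $n-2a-1>2(n-k)$ coordinates, there is a nonzero solution. Now apply Lemma~\ref{lem:shift}.
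\end{proof}

\section{Reading and Cutting a Block}
Both upper bounds use two local operations. The first reads the bits that follow a run of zeros of unknown length.

For a sequence $s$ and integers $a,g\ge0$, set $c_{a,g}(s)=1$ if $s$ has an $(a+1)$-th one and the symbol $g+1$ places after it is also a one. Otherwise set $c_{a,g}(s)=0$. These numbers are unaffected by leading and trailing zeros. They refine the run count, since $s$ has exactly $w_H(s)-\sum_ac_{a,0}(s)$ runs of ones.

\begin{lemma}\label{lem:read}
Let $L$ be large and $t\ge e^{\sqrt L}$. There is a deterministic algorithm \textsc{Read} that takes $t$ sequences, uses only their values $c_{a,g}$ with $a,g<L^2$, and has the following property. If $v$ is a sequence of any length that begins with a one, then on $t$ independent traces of $v$, \textsc{Read} returns the first $L$ bits of $v\,0^L$ with probability at least $1-e^{-L}$. Its running time is polynomial in $L$ and the input size.
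\end{lemma}

The second operation separates a block from what follows it. The \emph{$(J,D)$-cut} splits a sequence into a \emph{head} and a \emph{tail}, where the head ends $D$ symbols after the $J$-th one. If there is no such symbol, the head is the whole sequence. In the next lemma, $B$ is a free parameter.

\begin{lemma}\label{lem:cut}
Let $B\le L$ with $B^2/L$ large. From a core $w$ of length at most $L$ and weight at least $B$, one can compute in polynomial time positive integers $J,D\le2L$ with the following property. Except with probability at most $4\exp(-p^2B^4/(144L^3))$ over the deletions in $w\,0^B$,
\begin{enumerate}[label=\emph{(\alph*)}]
\item at least one of the first $B$ ones of $w$ survives;
\item for every $z\ge0$ and every sequence $s$, the ones in the head of the $(J,D)$-cut of $0^z\,T_{w0^B}\,s$ are exactly the surviving ones of $w$.
\end{enumerate}
\end{lemma}

We call this \emph{the cut for $w$}, and say that it \emph{succeeds} if (a) and (b) hold. For $B=\lceil L^{0.9}\rceil$ and large $L$, it fails with probability at most $e^{-L^{0.55}}$. This is small enough for a union bound over the $e^{\sqrt L}$ traces that \textsc{Read} requires. Both lemmas are proved in Section~\ref{sec:lemmas}.

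\section{Trace Reconstruction Above Rate $1/2$}\label{sec:above}
In this section, $L=\lceil(\ln n)^{1.9}\rceil$ and $V=V(n,L)$. Thus $e^{\sqrt L}=n^{o(1)}$ and $e^{-L^{0.55}}=n^{-\omega(1)}$. By \eqref{eq:dim}, $V$ has rate $1-o(1)$.

\begin{theorem}\label{thm:explicit}
For large $n$, every codeword of $V$ can be reconstructed from $\lceil5p^{-2}n\ln(4/\delta)\rceil$ traces with probability at least $1-\delta$. For rational $q$, the decoder runs in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:sharp}
For each $R\in(\frac23,1)$ there is a $\delta_0(R)>0$ such that the following holds. Let $k/n\to R$, where either $\frac12\le R\le\frac23$, or $\frac23<R<1$ and $\delta\le\delta_0(R)$. Then \eqref{eq:limit} holds.
\end{theorem}

The strategy is to recover everything about $x\in V$ except the lengths of the zero runs between its blocks. These lengths are then estimated by averaging, as is done for sparse strings in \cite{KMMP}.

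Suppose that the nonzero blocks of $x$ have indices $b_1<\dots<b_h$ and cores $w_1,\dots,w_h$. We call the list of pairs $(b_j,w_j)$ the \emph{skeleton} of $x$. Let $z_j$ be the number of zeros of $x$ that precede $w_j$. Put $z_0=0$ and $z_{h+1}=n-w_H(x)$, and define
$$d_j=d_j(x)=z_{j+1}-z_j,\qquad 0\le j\le h.$$
The skeleton determines $\sum_jd_j$, and together with the $d_j$ it determines $x$. Let $X_j$ be the number of survivors among the zeros numbered $z_j+1,\dots,z_{j+1}$, summed over $t$ traces. The $X_j$ are independent, and $X_j\sim\Bin(td_j,p)$.

\begin{proposition}\label{prop:skeleton}
Fix $\theta>0$, and let $t=\lceil\theta n\rceil$. There is a polynomial-time algorithm that, given $t$ traces of $x\in V$, returns the skeleton of $x$ and numbers $\hat d_j$ with
$$|\hat d_j-X_j/(pt)|\le n^{-1/4}\qquad(0\le j\le h),$$
with probability $1-o(1)$ uniformly in $x$.
\end{proposition}

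We deduce the two theorems first, and prove the proposition in Section~\ref{sec:skeleton}.

\subsection{Proof of Theorem~\ref{thm:explicit}}
Round each $\hat d_j$ to the nearest integer. Put $\lambda=2p^2t/9$, so that $\lambda\ge n\ln(4/\delta)\ge n$. By Hoeffding's inequality, the probability that $|X_j/(pt)-d_j|\ge\frac13$ for some $j$ is at most
$$\sum_{j:\,d_j>0}2e^{-\lambda/d_j}\le\sum_j\frac{2d_j}{n}\,e^{-\lambda/n}\le\frac\delta2.$$
The first inequality holds because $e^{-\lambda/d}/d$ is increasing for $0<d\le\lambda$. The total error probability is at most $\delta/2+o(1)$. \hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:sharp}}
The lower bound is Theorem~\ref{thm:converse}, and it is trivial for $R=\frac12$. For the upper bound, fix $\theta>(2R-1)\kappa^2q/p$ and let $t=\lceil\theta n\rceil$. We find a $k$-dimensional subcode of $V$ for which $t$ traces suffice.

For nonzero $x\in V$, let $\sigma(x)=\max_{j\ne j'}(d_j+d_{j'})$. Fix a small $\eps\in(0,1)$, and put
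$$s_i=(iR-i+1+\eps)n,\qquad i_0=\lceil2/(1-R)\rceil.$$
In a subcode of $V$, a \emph{class} is the set of all codewords having a given skeleton.

\begin{claim}\label{claim:subcode}
For large $n$, some $k$-dimensional subcode $C\subseteq V$ has the following properties. Every class has at most $2^{i_0}$ elements. For $i\in\{2,3\}$, every $x$ in a class of size at least $i$ satisfies $\sigma(x)\le s_i$.
\end{claim}
\begin{proof}
All but at most $L$ of the zeros counted by $d_j$ lie in a single run. So a word with $\sigma(x)>s$ vanishes on two disjoint intervals of total length greater than $s-2L$. There are at most $(n+1)^42^{n-s+2L}$ such words. Also, at most $L^N=2^{o(n)}$ words of $V$ share a skeleton.

Choose $C$ uniformly among the $k$-dimensional subspaces of $V$. It contains $i$ given linearly independent words with probability at most $2^{-i(\dim V-k)}$. For fixed $i$, consider the linearly independent $i$-tuples within one class whose first member has $\sigma>s_i$. Their expected number is at most
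$$2^{\,n-s_i-i(1-R)n+o(n)}=2^{-\eps n+o(n)}.$$
Hence some $C$ has no such tuple for any $i\in\{2,3,i_0\}$. Since $s_{i_0}<0$, each class spans a space of dimension less than $i_0$, which bounds its size.

It remains to check that any two or three distinct words of a class are linearly independent. They are nonzero, because the zero word is alone in its class. This settles the case of two words. In block $b_1$, three such words are shifts of the same core $w_1$. Written as a polynomial over $\F_2$, their sum in that block is $(X^a+X^b+X^c)\,w_1(X)$, which is nonzero. So the three words do not sum to zero.
\end{proof}

The decoder for $C$ first finds the class, using Proposition~\ref{prop:skeleton}. It then holds a contest between each pair $x\ne y$ in the class. Since $\sum_jd_j(x)=\sum_jd_j(y)$, we can fix indices $j,j'$ with $d_j(y)>d_j(x)$ and $d_{j'}(y)<d_{j'}(x)$. The values of $d_j-d_{j'}$ for the two words then differ by at least $2$. The winner is the word whose value is closer to $\hat d_j-\hat d_{j'}$. The decoder outputs a word that wins all its contests.

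Suppose that $x$ was sent and that the conclusion of Proposition~\ref{prop:skeleton} holds. For $x$ to lose a given contest, $(X_j-X_{j'})/(pt)$ must deviate from its mean by at least $1-2n^{-1/4}$ in a specified direction. This variable has variance at most $q\sigma(x)/(pt)$. It is a scaled, signed sum of at least $t$ independent Bernoulli$(p)$ variables. By the Berry--Esseen theorem, $x$ loses the contest with probability at most
$$Q\Bigl(\sqrt{pt/(q\sigma(x))}\Bigr)+o(1),$$
uniformly in $x$.

If the class of $x$ has one element, the error probability is $o(1)$. If it has two, the error probability is at most
$$Q\left(\sqrt{\frac{p\theta}{q(2R-1+\eps)}}\right)+o(1).$$
For small $\eps$ and large $n$, this is less than $\delta$ by the choice of $\theta$. If the class has three or more elements, the error probability is at most
\begin{equation}\label{eq:three}
2^{i_0}\,Q\left(\sqrt{\frac{p\theta}{q(\max\{3R-2,0\}+\eps)}}\right)+o(1).
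\end{equation}
For $R\le\frac23$, the main term of \eqref{eq:three} tends to $0$ with $\eps$. For $R>\frac23$, it is less than $\delta$ for small $\eps$ provided that
$$2^{i_0}\,Q\Bigl(\kappa\sqrt{(2R-1)/(3R-2)}\Bigr)\le Q(\kappa).$$
As $2R-1>3R-2$, this inequality holds once $\kappa$ is large in terms of $R$. That defines $\delta_0(R)$ and completes the proof. \hfill$\qed$

\subsection{Proof of Proposition~\ref{prop:skeleton}}\label{sec:skeleton}
In a single trace, let $Y_j$ be the number of surviving zeros of $w_j$ that precede its first surviving one. Set $Y_j=0$ if none of the first $B$ ones of $w_j$ survives. Then $0\le Y_j\le L$ and
$$\mu_j:=\E Y_j=p^2\sum_{a=1}^Bq^{a-1}e_{j,a},$$
where $e_{j,a}$ is the number of zeros of $w_j$ before its $a$-th one. In particular, $\mu_j$ can be computed from the $L$ bits of $x$ that start at the first position of $w_j$, without knowing where $w_j$ ends.

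The algorithm keeps a \emph{remainder} of each trace, which is initially the whole trace. As long as some remainder contains a one, it performs round $j=1,2,\dots$ as follows. It gives up if a step is undefined or if more than $N$ rounds are needed.
\begin{description}
\item[Step 1:] Apply \textsc{Read} to the remainders. Call the result $u_0u_1\cdots u_{L-1}$, and compute $\mu_j$ from it.
\item[Step 2:] In each full trace, count the zeros that precede the first one of the remainder. Let $\overline Z_j$ be the average count. Set $\hat z_j=(\overline Z_j-\mu_j)/p$ and $\hat P=\hat z_j+\sum_{i<j}w_H(w_i)+1$.
\item[Step 3:] Let $b_j$ be the block whose payload is nearest to $\hat P$, and let $E$ be the last position of that payload. Set $u_i$ to zero whenever $\hat P+i>E+B/2$, and let $w_j$ be the core of the result.
\item[Step 4:] Apply the cut for $w_j$ to each remainder, and keep the tails.
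\end{description}
At the end, set $\hat z_0=0$, let $\hat z_{h+1}$ be the average number of zeros in a trace divided by $p$, and output $\hat d_j=\hat z_{j+1}-\hat z_j$.

Consider the following events, defined in terms of the true $x$ and the deletions:
\begin{enumerate}[label=(\roman*)]
\item the cut for $w_j$ succeeds in every trace;
\item \textsc{Read} is correct on the traces of the suffix of $x$ that starts at $w_j$;
\item the average $\overline Y_j$ of $Y_j$ over the traces is within $n^{-1/3}$ of $\mu_j$;
\item $|(X_0+\dots+X_{j-1})/(pt)-z_j|\le\ln n$.
\end{enumerate}
By Lemmas~\ref{lem:read} and~\ref{lem:cut} and Hoeffding's inequality, each fails with probability $n^{-\omega(1)}$. We may therefore assume that they hold for all $j$.

Suppose inductively that, at the start of round $j$, each remainder consists of some zeros followed by the trace of the suffix starting at $w_j$. By (ii), Step~1 returns the correct bits. By (i), $\overline Z_j=(X_0+\dots+X_{j-1})/t+\overline Y_j$. Hence (iii) gives
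\begin{equation}\label{eq:zhat}
\Bigl|\hat z_j-\frac{X_0+\dots+X_{j-1}}{pt}\Bigr|\le\frac{n^{-1/3}}{p}.
\end{equation}
With (iv), this puts $\hat P$ within $2\ln n\le B/4$ of the first position of $w_j$.

Payloads are separated by $B$ positions, so Step~3 finds the correct block. The ones of that block have $\hat P+i\le E+B/4$, while all later ones have $\hat P+i>E+3B/4$. So Step~3 also finds the correct core. By (i), Step~4 restores the induction hypothesis, and the algorithm stops after exactly $h$ rounds. The bound on $\hat d_j$ follows from \eqref{eq:zhat}, which also holds for $j=0$ and $j=h+1$. \hfill$\qed$

\section{Trace Reconstruction Below Rate $1/2$}\label{sec:below}
\begin{theorem}\label{thm:below}
For every $R<\frac12$ and $q\in(0,1)$, there is a constant $t=t(R,q)$ such that, for all large $n$, some binary linear code of length $n$ and rate at least $R$ allows every codeword to be reconstructed from $t$ traces with probability at least $1-1/n$. For rational $q$, the code can be constructed and decoded in deterministic polynomial time.
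\end{theorem}

We first show that a constant number of traces confines any $x\in V(n,L)$ to a list of $2^{\eps n}$ words. Thus only about $2^{(1+\eps)n}$ pairs of words are confusable. A random linear code contains a given pair with probability about $2^{-2(1-R)n}$, so it avoids all of them when $R<\frac12$. To obtain efficient algorithms, we use this argument at length $O(\log n)$ with a different inner code at each position, in the manner of \cite{Justesen,CJLWZ}.

The \emph{profile} of a sequence records its number of ones and, for each two consecutive ones, the number of zeros between them, capped at $L^2$.

\begin{proposition}\label{prop:list}
For every $\eps>0$, there are constants $L$, $t$ and $c>0$ such that the following holds for large $n$. The code $V(n,L)$ has dimension at least $(1-\eps)n$. Moreover, there is a map $\cL$ from $t$-tuples of sequences to subsets of $V(n,L)$ of size at most $2^{\eps n}$, such that
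\begin{enumerate}[label=\emph{(\alph*)}]
\item $\cL$ depends only on the profiles of its arguments, and is computable in time $2^{O(n)}$ times a polynomial in the input size;
\item for each $x\in V(n,L)$, with probability at least $1-2^{-cn}$, its traces $T^1,\dots,T^t$ satisfy $x\in\cL(T^1s^1,\dots,T^ts^t)$ for all sequences $s^1,\dots,s^t$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:below}}
Choose $0<\eps\le0.1$ with $(\frac12-2\eps)/(1+\eps)>R$, and take $L,t,c$ from Proposition~\ref{prop:list}. For a large constant $K$, set
$$n_1=\lceil K\log_2n\rceil,\quad B_1=\lceil\eps n_1\rceil,\quad k_1=\lfloor(\tfrac12-2\eps)n_1\rfloor.$$
We use the proposition at length $n_1$. Write $V_1=V(n_1,L)$ and $k_0=\dim V_1\ge(1-\eps)n_1$.

The decoder will not know exactly where the trace of an inner word ends, so we enlarge the list. Put $\gamma=\eps/(2t\log_2(L^2+2))$. For sequences $T^1,\dots,T^t$ of length at most $n_1$, let $\cL^+(T^1,\dots,T^t)$ be the union of the lists $\cL(S^1,\dots,S^t)$ in which each $S^j$ is either a prefix of $T^j$, or $T^j$ followed by a sequence with at most $\gamma n_1$ ones. Each $S^j$ has at most $n_1+1+(L^2+2)^{\gamma n_1}$ possible profiles. Hence $|\cL^+|\le2^{2\eps n_1}$ for large $n$.

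Let $I=\lfloor n/(n_1+B_1)\rfloor$. For subspaces $C_1,\dots,C_I$ of $V_1$, define
\begin{align*}
\Psi={}&\sum_i\#\{x\in C_i:0<w_H(x)<B_1\}\\
&+\sum_{(i,x)\ne(i',y)}\P_x(y\in\cL^+).
\end{align*}
The second sum is over nonzero $x\in C_i$ and nonzero $y\in C_{i'}$, and $\cL^+$ is formed from $t$ traces of $x$.

\begin{claim}\label{claim:inner}
For large $K$ and $n$, there are subspaces $C_i$ of dimension at least $k_1$ with $\Psi\le1/(2n)$. They can be found in polynomial time.
\end{claim}
\begin{proof}
Identify $V_1$ linearly with $\F_{2^{k_0}}$, and fix a surjective linear map $\pi:V_1\to\F_2^{k_0-k_1}$. For independent uniform field elements $\alpha_i,\beta_i$, let $C_i$ be the kernel of the $\F_2$-linear map $x\mapsto\pi(\alpha_ix+\beta_ix^2)$.

A nonzero $x$ lies in $C_i$ with probability $2^{k_1-k_0}$. These events are pairwise independent over distinct pairs $(i,x)$. For equal indices $i$, this is because the determinant $xy^2-yx^2=xy(x+y)$ is nonzero. Since $\eps\le0.1$, at most $2^{n_1/2}$ words have weight below $B_1$. Also $\sum_y\P_x(y\in\cL^+)\le2^{2\eps n_1}$ for each $x$. Therefore
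\begin{align*}
\E\Psi&\le n\,2^{n_1/2+k_1-k_0}+n^2\,2^{k_0+2\eps n_1+2(k_1-k_0)}\\
&\le2n^2\,2^{-\eps n_1}\le1/(2n).
\end{align*}
All the probabilities $\P_x(y\in\cL^+)$ can be computed in time $2^{O(n_1)}=n^{O(1)}$, by enumerating deletion patterns and profiles. Each pair $(\alpha_i,\beta_i)$ has $n^{O(1)}$ possible values. We fix these pairs one at a time, without letting the conditional expectation of $\Psi$ increase.
\end{proof}

Our code consists of the words
$$x^{(1)}0^{B_1}\,x^{(2)}0^{B_1}\cdots x^{(I)}0^{B_1},\qquad x^{(i)}\in C_i,$$
padded with zeros to length $n$. It is linear, and its rate exceeds $R$ for large $n$. Since $\Psi<1$, every nonzero inner word has weight at least $B_1$.

The decoder again keeps a remainder of each trace. It repeats the following steps, at most $I$ times, as long as some remainder contains a one. Inner words that are never declared are set to zero.
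\begin{description}
\item[Step 1:] For $e=1,2,\dots,n_1$, truncate each remainder after its $e$-th one, leaving it whole if it has fewer ones, and apply $\cL$. Stop as soon as the list contains a nonzero word $y$ of some $C_{i'}$, and declare $x^{(i')}=y$. Give up if this never happens.
\item[Step 2:] Apply the cut for the core of $y$, with parameters $(n_1,B_1)$ in place of $(L,B)$, to each full remainder. Keep the tails.
\end{description}

Fix a codeword. For a nonzero inner word $x^{(i)}$, let $T^1,\dots,T^t$ be its traces and put $e_j=w_H(T^j)$. We ask that, for every such $i$,
\begin{enumerate}[label=(\roman*)]
\item the event in Proposition~\ref{prop:list}(b) holds;
\item $\max_je_j-\min_je_j\le\gamma n_1$;
\item the cut for the core of $x^{(i)}$ succeeds in every trace;
\item the only pair $(i',y)$ with $0\ne y\in C_{i'}\cap\cL^+(T^1,\dots,T^t)$ is $(i,x^{(i)})$.
\end{enumerate}
The probability that any of these fails is at most
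$$n\bigl(2^{-cn_1}+2te^{-\gamma^2n_1/2}+4te^{-p^2\eps^4n_1/144}\bigr)+\Psi.$$
The constants $c,t,\gamma$ do not depend on $K$, so this is at most $1/n$ for large $K$.

Assume (i)--(iv). Suppose that each remainder consists of some zeros followed by the trace of the codeword from $x^{(i)}$ onward, where $x^{(i)}$ is the next nonzero inner word. For $e\le\max_je_j$, the list in Step~1 is contained in $\cL^+(T^1,\dots,T^t)$, by (ii). For $e=\max_je_j$, it contains $x^{(i)}$, by (i). So by (iv), Step~1 finds exactly the pair $(i,x^{(i)})$. By (iii), Step~2 removes precisely the surviving ones of $x^{(i)}$. The codeword is thus recovered, by induction. \hfill$\qed$

\subsection{Proof of Proposition~\ref{prop:list}}
Take $L$ large and $t=\lceil e^{\sqrt L}\rceil$. The dimension bound follows from \eqref{eq:dim}. We describe a procedure that turns $t$ sequences and a short \emph{hint} into a word. A hint gives one of the following instructions for each of the $N$ blocks, and these are carried out from left to right.
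\begin{itemize}
\item \emph{Zero.} Write a zero block.
\item \emph{Regular}, with parameters $J,D,o\in\{1,\dots,2L\}$. Apply the $(J,D)$-cut to each sequence, apply \textsc{Read} to the heads, and keep the tails. Write the result into an otherwise zero block, starting at position $o$ and discarding any overflow.
\item \emph{Exceptional}, with parameters $u\in U$ and $e_1,\dots,e_t\in\{0,\dots,L\}$. Write the block $u\,0^B$. From the $j$-th sequence, remove the shortest prefix containing $e_j$ ones, or everything if there is no such prefix.
\end{itemize}
At most $N/t$ instructions may be exceptional. Let $\cL$ be the set of words of $V(n,L)$ obtained from some hint. As $t\ge L$, the number of hints is at most
$$2^N(1+8L^3)^N\bigl(2^L(L+1)^t\bigr)^{N/t}=2^{O(n\log L/L)},$$
which is at most $2^{\eps n}$ for large $L$. The count is this small because one regular instruction serves all $t$ traces.

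Since $D\le L^2$, the profile of a sequence determines the profiles of its head and tail. It also determines every $c_{a,g}$ with $g<L^2$. This proves (a).

For (b), call a nonzero block of $x$ \emph{bad} if the cut for its core fails in some trace, or if \textsc{Read} errs on the traces of its core. This depends only on the deletions within the block, so different blocks are bad independently. Each is bad with probability at most
$$te^{-L^{0.55}}+e^{-L}\le1/(6t).$$
By the Chernoff bound, at most $N/t$ blocks are bad, except with probability $2^{-N/t}\le2^{-cn}$.

On that event, use the following hint. A zero block gets the zero instruction. A bad block gets the exceptional instruction, with its true payload and the true numbers of its surviving ones. Every other block gets the regular instruction, with the cut for its core and the true starting position of the core. Each instruction then writes the correct block and removes exactly the surviving ones of that block, whatever the continuations $s^j$ are. Hence $x\in\cL$. \hfill$\qed$

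\section{Proofs of Lemmas~\ref{lem:read} and~\ref{lem:cut}}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:read}}
We use the complex-analytic method of \cite{DOS,NP}, in its form for prefixes \cite{PZ}, and the linear programs of \cite{HMPW,DOS}. A second variable, which counts earlier ones, removes the need to know where $v$ starts.

For a bounded array $f=(f_{a,g})_{a,g\ge0}$, write $F_f(\rho,\zeta)=\sum f_{a,g}\rho^a\zeta^g$. Let $\nu_j(a)=\binom ajp^{j+1}q^{a-j}$. This is the probability that the $(j+1)$-th success in independent Bernoulli$(p)$ trials occurs at trial $a+1$. Define
$$f^*_{a',g'}=\sum_{a,g}\nu_{a'}(a)\,\nu_{g'}(g)\,f_{a,g}.$$
Then $\sup|f^*|\le\sup|f|$, and for $|\rho|,|\zeta|<1$,
\begin{equation}\label{eq:gf}
F_{f^*}(\rho,\zeta)=p^2F_f(q+p\rho,\,q+p\zeta).
\end{equation}

The $(a+1)$-th one of $v$ becomes the $(a'+1)$-th one of the trace with probability $\nu_{a'}(a)$. Independently, the symbol $g+1$ places later becomes the $(g'+1)$-th survivor after it with probability $\nu_{g'}(g)$. Summing over $a$ and $g$ gives
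\begin{equation}\label{eq:mean}
\E\,c(T_v)=c(v)^*.
\end{equation}
Summing the entries $(a',0)$ of \eqref{eq:mean} recovers the formula of \cite{RK} for the expected number of runs of ones. Put $\Delta=2^{-\lceil L^{0.4}\rceil}$.

\begin{claim}\label{claim:sep}
Suppose that $\sup|f|\le1$, and that for some $g_0<L$ we have $|f_{0,g_0}|=1$ and $f_{0,g}=0$ for all $g<g_0$. Then $|f^*_{a,g}|>4\Delta$ for some $a,g<L^2$.
\end{claim}
\begin{proof}
We use the following fact twice. If $H$ is analytic and bounded by $A\ge1$ on $|z|\le r$, and $M\ge1$ is an integer, then
\begin{equation}\label{eq:rot}
\max_{|z|=r,\ |\arg z|\le\pi/M}|H(z)|\ge(|H(0)|/A)^M.
\end{equation}
Indeed, by the maximum principle, $\prod_{j=1}^MH(e^{2\pi\mathrm{i}j/M}z)$ has modulus at least $|H(0)|^M$ somewhere on the circle, and one of the $M$ rotated points lies on the arc.

Take $M=\lceil L^{1/3}\rceil$ and $r=1-12/(pM^2)$. The function $z^{-g_0}F_f(0,z)$ has modulus $1$ at the origin and at most $M^2$ on $|z|\le r$. By \eqref{eq:rot}, there is a $\xi$ with $|\xi|=r$, $|\arg\xi|\le\pi/M$ and
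$$|F_f(0,\xi)|\ge r^LM^{-2M}\ge e^{-O(L^{1/3}\log L)}.$$
Next, $F_f(\cdot,\xi)$ is bounded by $M^2/p$ on the disc of radius $q$. Apply \eqref{eq:rot} there, with the constant $\lceil2\pi/p\rceil$ in place of $M$. We obtain an $\eta$ with $|\eta-q|\le p/2$ and
\begin{equation}\label{eq:big}
|F_f(\eta,\xi)|\ge e^{-O(L^{1/3}\log L)}.
\end{equation}

Set $\rho=(\eta-q)/p$ and $\zeta=(\xi-q)/p$. Then $|\rho|\le\frac12$. For large $L$,
$$|\xi-q|^2\le(r-q)^2+\pi^2/M^2\le p^2-2/M^2,$$
so $|\zeta|\le1-M^{-2}$. Now \eqref{eq:gf} yields
$$p^2|F_f(\eta,\xi)|\le2M^2\max_{a,g<L^2}|f^*_{a,g}|+4M^2e^{-L^2/M^2}.$$
Comparing this with \eqref{eq:big} proves the claim for large $L$.
\end{proof}

\textsc{Read} computes the empirical means $\hat c_{a,g}$ for $a,g<L^2$. By \eqref{eq:mean} and Hoeffding's inequality, all of them are within $\Delta$ of $c(v)^*_{a,g}$, except with probability $2L^4e^{-2t\Delta^2}\le e^{-L}$. Assume that they are.

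Call an array $f$ \emph{feasible} if its entries lie in $[0,1]$, it is supported on $a,g<L^3$, and $|f^*_{a,g}-\hat c_{a,g}|\le2\Delta$ for all $a,g<L^2$. The truncation $c^\circ$ of $c(v)$ to $a,g<L^3$ is feasible, because truncating changes each relevant entry of $c(v)^*$ by at most $2\Pr(\Bin(L^3,p)<L^2)\le\Delta$.

The first bit of $v\,0^L$ is a one, and bit $g+2$ equals $c^\circ_{0,g}$. Suppose that these entries are known for $g<g_0$, where $g_0\le L-2$. Consider the feasible arrays $f$ that agree with the known entries. One of them, namely $c^\circ$, has the correct value at $(0,g_0)$. None has the complementary value, since $f-c^\circ$ would then contradict Claim~\ref{claim:sep}. So a linear program of size polynomial in $L$ determines the next bit. \hfill$\qed$

\subsection{Proof of Lemma~\ref{lem:cut}}
Let $w$ have length $\ell$, with ones at positions $i_1<i_2<\cdots$. We anchor the cut at a place where these ones are dense. Put $h=\lceil4L/B\rceil$ and $G=\lfloor(B-1)/(2h)\rfloor$. Then $B^2/(12L)\le G\le B/8$.

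The $h$ differences $i_{1+2Gj}-i_{1+2G(j-1)}$, for $1\le j\le h$, sum to at most $L$. So there is an index $a$ with $a+2G\le B$ and $i_{a+2G}-i_a\le B/4$. Set
$$J=\lceil p(a+G)\rceil,\qquad D=\lceil p(\ell-i_a+B/4)\rceil.$$
Consider the following events for the deletions in $w\,0^B$:
\begin{enumerate}[label=(\roman*)]
\item fewer than $J$ of the first $a$ ones survive;
\item at least $J$ of the first $a+2G$ ones survive;
\item at most $D$ positions in $(i_a,\ell]$ survive;
\item at least $D$ positions in $(i_{a+2G},\ell+B]$ survive.
\end{enumerate}
Each fails only if a binomial variable with at most $2L$ trials deviates from its mean by at least $pG$ in a specified direction. So all four hold except with probability $4e^{-p^2G^2/L}$, which is within the stated bound.

Event (ii) gives (a). By (i) and (ii), the $J$-th surviving one comes from a position in $(i_a,i_{a+2G}]$. By (iii), the next $D$ survivors include all the remaining survivors of $w$. By (iv), they include nothing beyond $w\,0^B$. This gives (b). \hfill$\qed$

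\section{Reed-Muller Codes and Small Redundancy}\label{sec:RM}
As in \cite{RK}, $\RM(m,r)$ consists of the evaluation vectors, in lexicographic order, of the polynomials of degree at most $r$ in $\F_2[\sfx_1,\dots,\sfx_m]$. Its length is $n=2^m$.

Parts (b) and (c) below, and nothing else in this paper, rely on the following result of the preprint \cite{OAIlow}: for fixed $q\in(0,1)$, reconstructing an arbitrary sequence of length $\ell$ with probability $2/3$ requires $\ell^{\Omega(\log\log\ell)}$ traces.

\begin{proposition}\label{prop:RM}
The following hold as $n\to\infty$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item For $2\le r\le m$, $\tau_\delta(\RM(m,r))\ge(1-o(1))\,\kappa^2qn/(2p)$.
\item If $r\le m$ and $(r\log r)/m\to\infty$, then $\tau_\delta(\RM(m,r))=n^{\omega(1)}$.
\item If $n-k\le n^{1-\eps}$ for a fixed $\eps\in(0,1)$, then $\tau_\delta(n,k)=n^{\Omega(\log\log n)}$.
\end{enumerate}
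\end{proposition}
\begin{proof}
The polynomials $(\sfx_1+\sfx_2)\sfx_m$ and $(\sfx_1+\sfx_2)(1+\sfx_m)$ give the codewords $0^{a}(01)^{a}0^{a}$ and $0^{a}(10)^{a}0^{a}$, where $a=n/4$. So (a) follows from Lemma~\ref{lem:shift}.

If the trace laws of all distinct sequences of length $\ell$ were at total variation distance at least $\lambda$, then pairwise tests and a union bound would reconstruct from $O(\ell/\lambda^2)$ traces. By \cite{OAIlow}, there are therefore $u\ne v$ of length $\ell$ whose trace laws are at distance $\lambda\le\ell^{-\Omega(\log\log\ell)}$. Suppose that one codeword is obtained from another by replacing some disjoint copies of $u$ with $v$. Their $t$-trace laws are then at distance at most $tn\lambda$, so the code needs at least $(1-2\delta)/(n\lambda)$ traces.

For (b), take $\ell=2^r$. The periodic repetitions of $u$ and $v$ depend only on the last $r$ variables, so both lie in $\RM(m,r)$. The resulting bound is $2^{\Omega(r\log r)-m}$.

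For (c), take $h=2(n-k)+1$ and $\ell=\lfloor n/h\rfloor$. For $a\in\F_2^h$, form the concatenations $(a_1u)\cdots(a_hu)$ and $(a_1v)\cdots(a_hv)$ of scalar multiples, padded with zeros. Requiring both to be codewords imposes $h-1$ homogeneous linear equations on $a$, so there is a nonzero solution.
\end{proof}

By (a) and Theorem~\ref{thm:sharp}, for small $\delta$ the code $\RM(m,2)$ needs asymptotically at least as many traces as the best linear code of rate $3/4$. Part (b) covers all Reed-Muller codes whose rate is bounded away from zero. Part (c) shows that the redundancy $n^{1-o(1)}$ in Theorem~\ref{thm:explicit} cannot be lowered to $n^{1-\eps}$, even if any polynomial number of traces is allowed.

\section{Conclusion}
For every fixed deletion probability, the worst-case trace complexity of the best binary linear code is bounded at rates below $1/2$ and linear in $n$ at rates strictly between $1/2$ and $1$. In the range covered by \eqref{eq:limit}, the whole cost, including its constant, is that of detecting a shift by one position between two long runs of zeros.

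Several questions remain open. At rate exactly $1/2$, we show only that $o(n)$ traces suffice. For $R>2/3$, the leading constant is determined only for small $\delta$. The codes that attain \eqref{eq:limit} are not explicit, and the constant in Theorem~\ref{thm:below} is large. Finally, for Reed-Muller codes of fixed order $r\ge2$ we have proved only a lower bound, and we do not know whether polynomially many traces suffice.

\end{document}
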